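# The cost of misaligned sample points in simplex derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centred simplex gradient is second-order accurate because its sample points come in opposite pairs. If the pairs are misaligned by an angle $\Theta$, then the adapted centred simplex gradient retains an error term of order $\Theta\Delta$, where $\Delta$ is the step length. We study how far extra evaluations can reduce this term. In our model, every requested step may be stretched and rotated by up to $\Theta\le 1/100$, the point actually sampled is observed, function values have bounded errors, and methods are deterministic. We construct an adaptive simplex derivative that uses $m$ evaluations per direction and replaces $\Theta\Delta$ by $m\Theta^{\ell(m)}\Delta$, where $\ell$ interpolates $\log_2$ linearly between powers of two. For one directional derivative in dimension $n>m$, no method, linear or not, has a better exponent. For $p$ directions and $2^rp$ evaluations, the best exponent lies between $r-2$ and $r+4$, provided that $n>2^rp$ or that $n$ is sufficiently large in terms of $r$ and $\Theta$. The second case includes the full gradient. If the requests are fixed in advance, then the exponent $1$ cannot be improved for the full gradient with fewer than $(n+1)(n+2)/2$ points.

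## 1 Introduction

Many algorithms in derivative-free optimization replace the gradient of the objective by an approximation built from function values [1, 5]. The simplex gradient does so with $n+1$ points in $\mathbb R^n$ and has error $\mathcal O(\Delta)$, where $\Delta$ measures the size of the sample set. Reflecting the points through the reference point gives the centred simplex gradient, whose error is $\mathcal O(\Delta^2)$ [6, 7].

Exact reflections are not always available. For instance, the settings of an experiment may be easier to measure than to control. Chen and Hare [3] introduce the *adapted centred simplex gradient* for misaligned points. It fully corrects for unequal step lengths, but a rotation by an angle $\Theta$ leaves an error $\mathcal O(\Theta\Delta+\Delta^2)$. Chen, Hare, and Wiebe [4] extend it to any number of directions, obtaining the *generalized adapted centred simplex gradient (GACSG)*, and analyze its floating point error. If function values have error $\epsilon$, then their bound takes the form
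$$\mathcal O\left(\Theta\Delta+\Delta^2+\epsilon/\Delta\right).$$
At the best $\Delta$, this is $\mathcal O(\sqrt{\Theta\epsilon}+\epsilon^{2/3})$. Thus any fixed misalignment brings back the $\sqrt\epsilon$ behaviour of forward differences.

Quadratic interpolation removes the term $\Theta\Delta$, at the price of $(n+1)(n+2)/2$ points [5]. We know of no earlier result between these two budgets, and of no lower bound for misaligned sampling that applies to all methods. Lengyel et al. [8] also design sample sets to reduce the curvature error, but they use Hessian information and place their points exactly.

The error left by a misaligned pair is described by a known matrix of rank two. Two more evaluations, along its eigenvectors, can measure this error. They are misaligned too, so they leave a smaller error of rank four, and so on. With suitable weights, $m$ evaluations reach the order $\Theta^{\ell(m)}$ shown below.

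| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | $2^r$ |
|---|---|---|---|---|---|---|---|---|---|
| $\ell(m)$ | 0 | 1 | 3/2 | 2 | 9/4 | 5/2 | 11/4 | 3 | $r$ |

The cases $m=1$ and $m=2$ are the simplex gradient and the GACSG. Doubling the budget for each new order may look wasteful. Our main result is that, for deterministic methods in high dimension, it is unavoidable.

- For one directional derivative and $n>m$, the exponent $\ell(m)$ is optimal for every $m$ (Theorem 14).
- For $p$ directions and $2^rp$ evaluations, the exponent cannot exceed $r+4$ if $n>2^rp$ or $n\ge n_0(r,\Theta)$ (Theorem 15). The second case allows $p=n$, although our $n_0$ is enormous.
- For the full gradient, requests fixed in advance cannot improve on the exponent of the GACSG until there are enough of them for quadratic interpolation (Theorem 12).

The adaptive lower bounds rest on a determinant inequality for signed sums of rank-one matrices. Several supporting ideas are borrowed. Zero replies and the duality with linear formulas are standard in information-based complexity [12]. The Borsuk–Ulam theorem is used as in the theory of widths [10]. Following a spectral potential through rank-one updates is in the spirit of [2], and the choice of thresholds in Theorem 11 is a device from regularity lemmas [11].

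Section 2 gives the model, the construction, and its error bounds. Section 3 limits the cancellation in sums of rank-one matrices, and Section 4 derives the lower bounds. Section 5 chooses $\Delta$ and compares the two sides. Section 6 lists what remains open.

### 1.1 Notation

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The nuclear norm $\|\cdot\|_*$ is the sum of the singular values. It is dual to the spectral norm under $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and satisfies $\|XY\|_*\le\|X\|_F\|Y\|_F$. We write $\operatorname{proj}_V$ for orthogonal projection onto $V$, and $e_i$ for the coordinate vectors.

If a linear map $\mathcal T$ from $\mathbb R^N$ to a Euclidean space has $\|\mathcal Te_i\|\le C$ for all $i$, then its $q$-th singular value is at most $C\sqrt{N/q}$. Hence
$$\|\mathcal Tz\|\le C\sqrt{N/q}\,\|z\|\quad\text{on a subspace of codimension at most }q-1.\tag{1}$$

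Throughout, $0<\Theta\le1/100$ and $s=\sin\Theta$. The reference point is $y_0=0$. Given $K,\nu>0$, let $\mathcal F$ be the set of $f\in\mathcal C^2(\mathbb R^n)$ such that $\|\nabla^2f(0)\|\le K$ and $\nabla^2f$ is $\nu$-Lipschitz in the spectral norm. For real $m\ge1$, define
$$\ell(m)=k-1+m/2^k\qquad\text{when }2^k\le m\le 2^{k+1},\quad k=0,1,2,\dots$$
This is Mitchell's approximation of the binary logarithm [9]. It satisfies $\ell(2m)=\ell(m)+1$ and $\ell(m)\le\log_2m$.

## 2 Simplex derivatives with misaligned sample points

We describe misalignment by the rotation angle and stretching parameter of [3].

**Definition 1 (Misaligned sampling).** A *request* is a nonzero vector $x\in\mathbb R^n$. An *admissible reply* consists of a point $d$ and a number $\overline f(d)$ such that
$$\angle(x,d)\le\Theta,\qquad \tfrac12\le\|d\|/\|x\|\le2,\qquad|\overline f(d)-f(d)|\le\epsilon,$$
where $\epsilon>0$. A value $\overline f(0)$ with $|\overline f(0)-f(0)|\le\epsilon$ is given at no cost. We denote the returned points by $d_1,d_2,\dots$ and put $v_i=d_i/\|d_i\|$.

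As in [4, 6], accuracy is measured on a subspace that may depend on the sample set.

**Definition 2 (Optimal accuracy).** Let $1\le p\le n$. A *method* is a deterministic procedure that makes at most $N$ requests, each of which may depend on the earlier replies. It returns a $p$-dimensional subspace $V$ and a vector $g\in V$. Its *worst-case error* is the supremum of $\|\operatorname{proj}_V\nabla f(0)-g\|$ over $f\in\mathcal F$ and all admissible replies. The infimum of this error over all methods is denoted by $E^*(n,p,N)$.

**Remark 3.** We model errors in function values and treat the remaining arithmetic as exact. The error of the pseudo-inverse is studied in [4]. Relative evaluation errors of size $\epsilon^*$, as used there, are covered by taking $\epsilon=f_M\epsilon^*$, where $f_M$ bounds $|f|$ on the sample set. Conversely, adding a constant $F>0$ to the functions and replies in Section 4 makes their relative errors at most $\epsilon^*$, if $\epsilon=F\epsilon^*/2$ and $\epsilon^*\le1$.

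### 2.1 The compensated simplex gradient

The following lemma describes what one misaligned evaluation does to a rank-one error.

**Lemma 4.** *Let $u,v$ be unit vectors with $\angle(u,-v)\le\Theta$. Suppose that $0<\alpha_2\le\alpha_1<1$ and $\alpha_1\alpha_2=s^2$, and let $w=1-\alpha_1+\alpha_2$. Then there are unit vectors $u_1,u_2$ and numbers $\lambda_j\in[0,\alpha_j]$ such that*
$$uu^\top-w\,vv^\top=\lambda_1u_1u_1^\top-\lambda_2u_2u_2^\top.$$

*Proof.* If $v=-u$, take $u_1=u_2=u$, $\lambda_1=\alpha_1-\alpha_2$, and $\lambda_2=0$. Otherwise, restrict the matrix to the plane spanned by $u$ and $v$. Its trace is $\alpha_1-\alpha_2$. Since $0<w\le1$, its determinant $-w\sin^2\angle(u,v)$ lies in $[-s^2,0)$. Its eigenvalues $\lambda_1>0>-\lambda_2$ therefore satisfy $\lambda_1-\alpha_1=\lambda_2-\alpha_2$ and $\lambda_1\lambda_2\le\alpha_1\alpha_2$. So the common difference is not positive. ∎

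Fix a step length $\Delta>0$. The next procedure uses $m-1$ requests to cancel most of $\lambda uu^\top$, where $\lambda\in\mathbb R$ and $\|u\|=1$.

**Procedure** $\mathrm{Cancel}(\lambda,u,m)$. If $m=1$, do nothing. Otherwise:

1. Set $m_1=\lceil m/2\rceil$, $m_2=\lfloor m/2\rfloor$, $\alpha_j=s^{\ell(m)-\ell(m_j)}$, and $w=1-\alpha_1+\alpha_2$.
2. Request $-\Delta u$. Give the returned point $d_i$ the weight $\omega_i=-\lambda w$.
3. Apply Lemma 4 to $u$ and $v_i$.
4. Call $\mathrm{Cancel}(\lambda\lambda_1,u_1,m_1)$ and $\mathrm{Cancel}(-\lambda\lambda_2,u_2,m_2)$.

**Lemma 5.** *The procedure is well defined and makes $m-1$ requests. For all admissible replies,*
$$\Big\|\lambda uu^\top+\sum_i\omega_iv_iv_i^\top\Big\|_*\le|\lambda|\,m\,s^{\ell(m)}\qquad\text{and}\qquad\sum_i|\omega_i|\le\tfrac98|\lambda|.$$

*Proof.* The case $m=1$ is immediate. Let $m\ge2$. The function $\ell$ is affine on $[m_2,m_1]$, so
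$$\ell(m)=1+\ell(m/2)=1+\tfrac12\big(\ell(m_1)+\ell(m_2)\big).$$
Also $0\le\ell(m_1)-\ell(m_2)\le1$. Hence $\alpha_1\alpha_2=s^2$ and $\alpha_2\le s\le\alpha_1\le\sqrt s$, and Lemma 4 applies. Moreover, $\alpha_1+\alpha_2\le1/9$ and $0.9\le w\le1$.

By induction, the number of requests is $1+(m_1-1)+(m_2-1)=m-1$. The nuclear norm is at most
$$|\lambda|\big(\alpha_1m_1s^{\ell(m_1)}+\alpha_2m_2s^{\ell(m_2)}\big)=|\lambda|\,m\,s^{\ell(m)}.$$
Finally, $\sum|\omega_i|\le|\lambda|(1+\frac19\cdot\frac98)=\frac98|\lambda|$. ∎

**Definition 6 (Compensated simplex gradient).** To build an *$m$-point stencil* in a unit direction $u$, request $\Delta u$, give the returned point $d_1$ the weight $\omega_1=1$, and call $\mathrm{Cancel}(1,v_1,m)$. Then set
$$b_i=\frac{\Delta^2\omega_i}{\|d_i\|^2},\qquad a=\sum_{i=1}^mb_id_i,\qquad\delta=\sum_{i=1}^mb_i\big(\overline f(d_i)-\overline f(0)\big).$$
Given $z$ stencils, let $A=[a_1\cdots a_z]$ and $\widehat A=A/\Delta$. The *compensated simplex gradient* is
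$$\nabla_mf=(A^\top)^\dagger[\delta_1\cdots\delta_z]^\top,$$
where $\dagger$ denotes the Moore–Penrose pseudo-inverse.

This is a simplex derivative in the general form of [4]. For $m=2$, the coefficients $(b_1,b_2)$ are proportional to $(\|d_2\|^2/\|d_1\|^2,-1)$. So we recover the equations of the GACSG, up to a scaling of each equation.

### 2.2 Error bounds

Our bounds are expressed through
$$\psi_m(\Delta)=\tfrac12Km\,s^{\ell(m)}\Delta+\tfrac38\nu\Delta^2+\frac{9\epsilon}{\Delta}.$$

**Theorem 7 (Error bound of the compensated simplex gradient).** *For every $f\in\mathcal F$ and all admissible replies,*
$$\big\|\operatorname{proj}_{\operatorname{col}(A)}\nabla f(0)-\nabla_mf\big\|\le\sqrt z\,\|\widehat A^\dagger\|\,\psi_m(\Delta).$$

*Proof.* For one stencil, Taylor's theorem gives
$$|\delta-a^\top\nabla f(0)|\le\frac{K\Delta^2}2\Big\|\sum_i\omega_iv_iv_i^\top\Big\|_*+\frac\nu6\sum_i|b_i|\|d_i\|^3+2\epsilon\sum_i|b_i|.$$
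Here $|b_i|\|d_i\|^3\le2\Delta^3|\omega_i|$ and $|b_i|\le4|\omega_i|$. Lemma 5 yields
$$|\delta-a^\top\nabla f(0)|\le\Delta\,\psi_m(\Delta).\tag2$$
The result follows because $(A^\top)^\dagger A^\top$ is the projector onto $\operatorname{col}(A)$. ∎

The factor $\|\widehat A^\dagger\|$ depends on the replies. It can be removed by choosing the directions adaptively too.

**Theorem 8 (Error bound without a conditioning factor).** *For all $1\le p\le n$, all integers $m\ge1$, and all $\Delta>0$,*
$$E^*(n,1,m)\le2\psi_m(\Delta)\qquad\text{and}\qquad E^*(n,p,4mp)\le4\sqrt p\,\psi_m(\Delta).$$

*Proof.* We first show that a stencil in direction $u$ satisfies
$$\|a\|\ge\Delta/2\qquad\text{and}\qquad\sin\angle(a,u)\le1/2.\tag3$$
This is clear for $m=1$. For $m\ge2$, put $k_i=\|d_i\|/\Delta\in[\frac12,2]$. Then
$$a/\Delta=v_1/k_1-wv_2/k_2+\sum_{i\ge3}\omega_iv_i/k_i.$$
The last sum has norm at most $2\cdot\frac19\cdot\frac98=\frac14$. The vectors $v_1$ and $-v_2$ are within angles $\Theta$ and $2\Theta$ of $u$. So the component of $a/\Delta$ along $u$ is at least $0.95\cos(0.02)-0.25>0.69$, and its orthogonal component has norm at most $0.31$. This proves (3). Theorem 7 with $z=1$ now gives the first bound.

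For the second, let $Z_0$ be an orthogonal projector of rank $p$. While $\|Z_{j-1}\|>1/2$, build a stencil in the direction of a leading unit eigenvector $u$ of $Z_{j-1}$, and put $c_j=a_j/\|a_j\|$. The nonzero eigenvalues of $uu^\top-c_jc_j^\top$, if any, are $\pm\sin\angle(c_j,u)$. By (3), there is a unit vector $\zeta$ with $uu^\top-c_jc_j^\top\preceq\frac12\zeta\zeta^\top$. Set
$$Z_j=Z_{j-1}-\tfrac12uu^\top+\tfrac14\zeta\zeta^\top.$$
Then $Z_j\succeq0$, the trace drops by $1/4$, and $Z_j+\frac12c_jc_j^\top\succeq Z_{j-1}$. The process therefore stops after $z\le4p$ steps, with
$$4\widehat A\widehat A^\top\succeq\sum_jc_jc_j^\top\succeq2(Z_0-Z_z)\succeq2Z_0-I.$$
Thus the $p$-th singular value of $\widehat A$ is at least $1/2$. Let $V$ be spanned by $p$ leading left singular vectors of $A$, and return $g=\operatorname{proj}_V\nabla_mf$. Since $\|\operatorname{proj}_V(A^\top)^\dagger\|\le2/\Delta$, inequality (2) bounds the error by $2\sqrt{4p}\,\psi_m(\Delta)$. ∎

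## 3 Limits on cancellation

In this section, we show that the cancellation in Lemma 5 is essentially the most that is possible when each vector brings a new direction. For arbitrary vectors $v_1,\dots,v_N$ and $\omega\in\mathbb R^N$, write
$$R(\omega)=\sum_{i=1}^N\omega_iv_iv_i^\top.$$
We call the vectors *$\rho$-separated* if each $v_i$ has norm at most $1$ and distance at least $\rho$ from $\operatorname{span}\{v_j:j<i\}$. We call $\omega$ *$q$-flat* if at least $q$ of its entries have modulus $\|\omega\|_\infty$.

### 3.1 Separated directions

Let $R_k=\sum_{i\le k}\omega_iv_iv_i^\top$. For $t>0$, define
$$F_k(t)=\log|\det(I+\mathrm iR_k/t)|=\tfrac12\sum_j\log\big(1+\lambda_j(R_k)^2/t^2\big),$$
where $\mathrm i^2=-1$ and $\lambda_j(\cdot)$ are the eigenvalues. Let $\phi(x)=\log(1+2x)$. The factor $2$ in front of $\phi$ in the next lemma is the source of the doubling.

**Lemma 9.** *Suppose that the vectors are $\rho$-separated, where $0<\rho\le1/100$. Let $\sigma=\rho/3$ and $x=|\omega_k|/t$. Then*
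$$F_k(t)-F_{k-1}(t)\ge\log\frac{1+\rho^2x^2}{1+x}\ge2\phi(\sigma x)-\phi(x).$$

*Proof.* The ratio of the two determinants is $1+\mathrm i\omega_k\mu/t$, where
$$\mu=v_k^\top(I+\mathrm iR_{k-1}/t)^{-1}v_k.$$
By the spectral theorem, $\mu$ is a combination of the numbers $1/(1+\mathrm i\lambda_j(R_{k-1})/t)$, with nonnegative coefficients that sum to at most $1$. These numbers, and also $0$, lie in the closed disc with centre $1/2$ and radius $1/2$.

The kernel of $R_{k-1}$ contains every vector orthogonal to $v_1,\dots,v_{k-1}$. So the number $1$ has total coefficient at least $\rho^2$. Therefore
$$\Big|\mu-\frac{1+\rho^2}2\Big|\le\frac{1-\rho^2}2.$$
It follows that $|1+\mathrm i\omega_k\mu/t|\ge P_1-P_2$, where
$$P_1=\sqrt{1+x^2(1+\rho^2)^2/4},\qquad P_2=x(1-\rho^2)/2.$$
Since $P_1^2-P_2^2=1+\rho^2x^2$ and $P_1+P_2\le1+x$, the first inequality holds.

For the second, put $y=\rho x$. Then
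$$(1+y^2)(1+2x)-(1+x)\big(1+\tfrac23y\big)^2\ge x\big(1+y^2-\tfrac43y-\tfrac43\rho\big)\ge x\big(\tfrac59-\tfrac43\rho\big)\ge0.\qquad∎$$

We now sum this inequality over a geometric sequence of scales.

**Theorem 10 (Cancellation among separated directions).** *Suppose that $v_1,\dots,v_N$ are $\rho$-separated, where $0<\rho\le1/100$, and let $\sigma=\rho/3$.*

*(a) If all $v_i$ are unit vectors, then $\|R(\omega)\|_*\ge\frac N{11}\sigma^{\ell(N)}\|\omega\|_\infty$ for every $\omega$.*

*(b) If $\omega$ is $q$-flat and $N\le2^Jq$ for an integer $J\ge0$, then $\|R(\omega)\|_*\ge2^{J-1}q\,\sigma^{J+2}\|\omega\|_\infty$.*

*Proof.* We may assume that $\|\omega\|_\infty=1$. Fix $t>0$, an index $k\in\{0,\dots,N\}$, and an integer $J\ge0$. Put
$$\Lambda=\log(1/\sigma),\qquad t_j=t\sigma^{-j},\qquad\Phi_j=\sum_{i>k}\phi(|\omega_i|/t_j).$$
Lemma 9 gives
$$F_N(t_j)-F_k(t_j)\ge2\Phi_{j+1}-\Phi_j.$$
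Multiply by $\gamma_j$, where $\gamma_0=1$ and $\gamma_j=2^{j-1}$ for $j\ge1$, and sum over $0\le j\le J$. The right side telescopes to $2^J\Phi_{J+1}-(\Phi_0-\Phi_1)$.

Since $\phi(x)-\phi(\sigma x)\le\Lambda$, we have $\Phi_0-\Phi_1\le(N-k)\Lambda$. Since $\log(1+x^2)\le|x|$, we have $F_N(t_j)\le\sigma^j\|R(\omega)\|_*/(2t)$. Using $\sum_j\gamma_j\sigma^j\le2$, we obtain
$$\frac{\|R(\omega)\|_*}t\ge2^J\Phi_{J+1}+\sum_{j=0}^J\gamma_jF_k(t_j)-(N-k)\Lambda.\tag4$$

For (b), take $k=0$ and $t=\sigma^{J+2}$. Then $F_0=0$ and $\Phi_{J+1}\ge q\,\phi(1/\sigma)\ge q(\Lambda+\log2)$. So the right side of (4) is at least $2^Jq\log2\ge2^{J-1}q$.

For (a), some $i$ has $\|R_i-R_{i-1}\|=1$. As $R_0=0$, we can choose $k\ge1$ with $\|R_k\|\ge1/2$. Take
$$x=\ell(N)+1/\Lambda,\qquad J=\lfloor x\rfloor,\qquad t=\tfrac12\sigma^x=\frac{\sigma^{\ell(N)}}{2e}.$$
Then $F_k(t_j)\ge\log(1/(2t_j))=(x-j)\Lambda$. We also have
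$$\sum_{j=0}^{\lfloor x\rfloor}\gamma_j(x-j)=\ell^{-1}(x)-1,$$
because both sides are continuous in $x$, vanish at $0$, and have slope $2^i$ on each interval $(i,i+1)$. To the right of $\ell(N)$, this slope is at least $N/2$. Hence the right side of (4) is at least $\Lambda(\ell^{-1}(x)-N)\ge N/2$. Finally, $4e<11$. ∎

### 3.2 More directions than dimensions

Separated vectors are linearly independent, so Theorem 10 does not apply when $N>n$. The next theorem asks only for approximate orthogonality. In exchange, the weights must satisfy some linear conditions.

**Theorem 11 (Cancellation among nearly separated directions).** *For every integer $r\ge0$, there is $\eta_*=\eta_*(r,s)>0$ with the following property. Let $\Gamma=2^{r+2}$, let $q\ge1$ be an integer, and let $N\le\Gamma q$. Suppose that unit vectors $v_1,\dots,v_N$ and $\xi_1,\dots,\xi_N$ satisfy*
$$\xi_i^\top v_i=s,\qquad|\xi_i^\top v_j|,\,|\xi_i^\top\xi_j|\le\eta_*\quad(j<i),\qquad\Big\|\sum_i\xi_i\xi_i^\top\Big\|\le\Gamma.$$
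*Then there is a subspace $\mathcal W\subseteq\mathbb R^N$ of codimension at most $2(q-1)$ such that*
$$\|R(\omega)\|_*\ge2N(s/10)^{r+4}\|\omega\|_\infty\quad\text{for every }q\text{-flat }\omega\in\mathcal W.\tag5$$

*Proof.* We apply Theorem 10 to the large entries of the matrix $M=(\xi_j^\top v_i)_{j,i}$, and then show that the other entries cannot undo the bound.

**Step 1: constants.** Let $\tau=\frac16(s/5)^{r+4}$ and $T=\lceil4\Gamma^2/\tau^2\rceil$. For $\eta>0$, let $Q_\eta=\Gamma^2/\eta^2$ and choose a polynomial $\pi_\eta$ such that
$$|\pi_\eta(x)|\le1\quad\text{and}\quad x\,\pi_\eta(x)\ge|x|-\tau\qquad\text{for }|x|\le2Q_\eta.$$
A Bernstein polynomial of sufficiently high degree for $\max\{-1,\min\{1,x/\tau\}\}$ has these properties. Put $\beta_\eta=(1+Q_\eta^2)^{\deg\pi_\eta}$ and define
$$\eta_1=\frac s2,\qquad\eta_{l+1}=\min\Big\{\frac{\eta_l}2,\ \frac{\tau}{2\Gamma\sqrt{\beta_{\eta_l}}}\Big\},\qquad\eta_*=\frac{\eta_{T+1}^2}{\Gamma}.$$
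These numbers depend only on $r$ and $s$.

**Step 2: splitting $M$.** Let $\Xi=[\xi_1\cdots\xi_N]$ and $\Omega=\operatorname{diag}(\omega)$. Since $\|\Xi\|^2\le\Gamma$, every column of $M$ has squared norm at most $\Gamma$. Also $M\Omega M^\top=\Xi^\top R(\omega)\Xi$, so
$$\|M\Omega M^\top\|_*\le\Gamma\|R(\omega)\|_*.\tag6$$
For some $l\le T$, the entries of $M$ with modulus in $(\eta_{l+1},\eta_l]$ have sum of squares at most $\Gamma N/T$. Write $\eta=\eta_l$ and $\eta'=\eta_{l+1}$, and drop the subscript $\eta$ from $Q$, $\pi$, and $\beta$. Split
$$M=U+Z+X,$$
where $U$ contains the entries of modulus greater than $\eta$, and $X$ those of modulus at most $\eta'$. Then $\|Z\|_F^2\le\Gamma N/T$.

The matrix $U$ is upper triangular with diagonal entries $s$. Each of its columns has at most $\Gamma/\eta^2$ nonzero entries. The Gram matrix of the corresponding vectors $\xi_j$ has norm at most $1+\eta_*\Gamma/\eta^2\le2$. Hence each column of $U$ has squared norm at most $2$.

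Call an index *heavy* if its row in $U$ has more than $Q$ nonzero entries. There are fewer than $N\Gamma/(\eta^2Q)=N/\Gamma\le q$ heavy indices. We require $\omega_j=0$ at these indices, which is at most $q-1$ linear conditions, and delete their rows and columns from $M,U,Z,X,\Omega$. This replaces $M\Omega M^\top$ by a principal submatrix, so (6) and the other bounds above remain valid.

Now each row and column of $U$ has at most $Q$ nonzero entries. The Cauchy–Schwarz inequality in each row gives $\|U\|^2\le2Q$.

**Step 3: the subspace.** Join two indices if some column of $U$ is nonzero in both rows. This graph has degree at most $Q^2$. Let $\mathcal P$ be the set of pairs of indices at distance at most $\deg\pi$. This set is symmetric, is independent of $\omega$, and has at most $\beta$ pairs in each row. Write
$$M\Omega M^\top=S_0+S_1+S_2,$$
where
$$S_0=U\Omega U^\top,\quad S_1=Z\Omega(U+Z)^\top+U\Omega Z^\top,\quad S_2=X\Omega M^\top+(U+Z)\Omega X^\top.$$
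Let $\mathcal T\omega$ be $S_2$ with its entries outside $\mathcal P$ set to zero. The map $\mathcal T$ is linear.

For $\omega=e_i$, each term of $S_2$ is an outer product of two vectors. One has entries of modulus at most $\eta'$, and the other has squared norm at most $\Gamma$. So $\|\mathcal Te_i\|_F\le2\eta'\sqrt{\beta\Gamma}$. By (1) and $N\le\Gamma q$, at most $q-1$ further linear conditions ensure that
$$\|\mathcal T\omega\|_F\le2\eta'\Gamma\sqrt\beta\,\|\omega\|\le\tau\|\omega\|.$$
The conditions from Steps 2 and 3 define $\mathcal W$.

**Step 4: the bound.** Let $\omega\in\mathcal W$ be $q$-flat with $\|\omega\|_\infty=1$. The columns of $U/\sqrt2$ are $(s/\sqrt2)$-separated. Theorem 10(b) with $J=r+2$ gives
$$\|S_0\|_*\ge\Gamma q\,(s/5)^{r+4}\ge6\tau N.$$
Let $Y=\pi(S_0)$. This matrix vanishes outside $\mathcal P$. Since $\|S_0\|\le2Q$, we have $\|Y\|\le1$ and
$$\langle Y,S_0\rangle\ge\|S_0\|_*-\tau N\ge5\tau N.$$
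The other two terms satisfy
$$|\langle Y,S_1\rangle|\le2\|Z\|_F\|M\|_F\le\frac{2\Gamma N}{\sqrt T}\le\tau N$$
and
$$|\langle Y,S_2\rangle|=|\langle Y,\mathcal T\omega\rangle|\le\sqrt N\cdot\tau\sqrt N=\tau N.$$
By (6), $\Gamma\|R(\omega)\|_*\ge\langle Y,M\Omega M^\top\rangle\ge3\tau N$, which is (5). ∎

## 4 Lower bounds

We now fix a method with finite worst-case error $E$. By adding unused requests, we may assume that it makes exactly $N$ of them. We report every function value, including $\overline f(0)$, as zero. Once a rule for placing the points is specified, this determines $d_1,\dots,d_N$ and $V$.

If $f\in\mathcal F$ satisfies $|f|\le\epsilon$ on $\{0,d_1,\dots,d_N\}$, then these replies are admissible for both $f$ and $-f$. The method returns the same output for both, so
$$\|\operatorname{proj}_V\nabla f(0)\|\le E.\tag7$$
For example, taking $f(x)=\epsilon\sin((\nu/\epsilon)^{1/3}c^\top x)$ with a unit vector $c\in V$ gives the familiar bound
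$$E\ge\nu^{1/3}\epsilon^{2/3}.\tag8$$
All remaining lower bounds use only quadratic functions.

### 4.1 Requests fixed in advance

The first result shows why the construction of Section 2 is adaptive. The output of the method may still depend on the returned points in any way.

**Theorem 12 (Lower bound without adaptivity).** *Suppose that $p=n$, that $N+1<(n+1)(n+2)/2$, and that the requests $x_1,\dots,x_N$ do not depend on the replies. Then $E\ge\sqrt{K\epsilon s/2}$.*

*Proof.* Counting dimensions gives a nonzero polynomial $P(x)=\gamma^\top x+\frac12x^\top Hx$, with $H$ symmetric, that vanishes at every $x_i$. First use the replies $d_i=x_i$. If $H=0$, then (7) applies to all multiples of $P$, which contradicts $E<\infty$. So we may scale $P$ to have $\|H\|=K$, and (7) gives $\|\gamma\|\le E$.

Let $h=\sqrt{\epsilon/(2Ks)}$. The claim is $E\ge Ksh$, so we may assume that $\|\gamma\|\le Ksh$. Choose a vector $t$ with $\|t\|=sh$, $\|Ht\|=Ksh$, and $\gamma^\top Ht\le0$. Now use the replies
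$$d_i=x_i+t\ \text{ if }\|x_i\|\ge h,\qquad d_i=x_i\ \text{ otherwise}.$$
These points are admissible because $\|d_i-x_i\|\le s\|x_i\|$.

The function $f(x)=P(x-t)$ vanishes at the shifted points. At each unshifted point $x$, including $0$, we have $P(x)=0$ and $\|x\|<h$. Hence
$$|f(x)|\le|t^\top(\gamma+Hx)|+\tfrac12|t^\top Ht|\le Ksh^2\big(1+\tfrac32s\big)\le\epsilon.$$
By (7), $E\ge\|\gamma-Ht\|\ge Ksh$. ∎

### 4.2 Adaptive requests

The next lemma extracts linear formulas from an arbitrary method.

**Lemma 13.** *There is an odd continuous map $c\mapsto b(c)$ from the unit sphere of $V$ to $\mathbb R^N$ such that, with $\omega_i=b_i\|d_i\|^2$,*
$$\sum_ib_id_i=c\qquad\text{and}\qquad E^2\ge\tfrac12K\epsilon\,\|b\|_1\|R(\omega)\|_*.$$

*Proof.* Let $L=[d_1\cdots d_N]$. The set
$$\mathcal B=\Big\{\big(y_i+\tfrac12d_i^\top Hd_i\big)_{i=1}^N:\ \|y\|_\infty\le\epsilon,\ H=H^\top,\ \|H\|\le K\Big\}$$
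is the unit ball of a norm on $\mathbb R^N$. Its dual norm is
$$h(b)=\epsilon\|b\|_1+\tfrac K2\Big\|\sum_ib_id_id_i^\top\Big\|_*.$$
Let $c\in V$ be a unit vector. If $L^\top\gamma\in\mathcal B$, then (7) applies to $\gamma^\top x-\frac12x^\top Hx$ for a suitable $H$, so $|c^\top\gamma|\le E$. Hence $L^\top\gamma\mapsto c^\top\gamma$ is a well-defined linear functional of norm at most $E$. By the Hahn–Banach theorem, some $b$ satisfies $Lb=c$ and $h(b)\le E$.

Define $b(c)$ as the minimizer of the strictly convex norm $h(b)+\epsilon\|b\|$ subject to $Lb=c$. It equals $L^\dagger c$ minus the best approximation of $L^\dagger c$ from $\ker L$ in that norm. Best approximation from a subspace of a finite-dimensional strictly convex space is unique, continuous, and odd. Since the new norm is at most $2h$, we have $h(b(c))\le2E$. The arithmetic–geometric mean inequality gives
$$4E^2\ge h(b(c))^2\ge2K\epsilon\|b\|_1\|R(\omega)\|_*.\qquad∎$$

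In the next two theorems, the request $x_i$ is answered by
$$d_i=\cos\Theta\;x_i+s\|x_i\|\,\xi_i,\tag9$$
where $\xi_i$ is a unit vector orthogonal to $x_i$. This is a rotation by $\Theta$ without stretching, and $\xi_i^\top v_i=s$. If $n>N$, then we also choose $\xi_i$ orthogonal to $d_1,\dots,d_{i-1}$. The vectors $v_i$ are then $s$-separated.

**Theorem 14 (Lower bound for one direction).** *If $n>m\ge1$, then*
$$E^*(n,1,m)\ge\tfrac15\sqrt{K\epsilon\,(s/3)^{\ell(m)}}.$$

*Proof.* Use the separated replies above. For a unit vector $c\in V$, take $b$ and $\omega$ from Lemma 13. Then
$$1\le\sum_i|b_i|\|d_i\|=\sum_i\sqrt{|b_i||\omega_i|}\le\sqrt{m\|b\|_1\|\omega\|_\infty}.$$
Lemma 13 and Theorem 10(a) give $E^2\ge K\epsilon(s/3)^{\ell(m)}/22$. ∎

With several directions, one evaluation may serve many of them. We handle this by finding a direction whose formula has many equally large weights. The tool is the Borsuk–Ulam theorem: any $p-1$ odd continuous real functions on the unit sphere of $\mathbb R^p$ have a common zero.

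**Theorem 15 (Lower bound for several directions).** *For every integer $r\ge0$, there is $n_0(r,\Theta)$ with the following property. If $1\le p\le n$, and either $n>2^rp$ or $n\ge n_0(r,\Theta)$, then*
$$E^*(n,p,2^rp)\ge\tfrac12\sqrt{pK\epsilon\,(s/10)^{r+4}}.$$

*Proof.* Let $N=2^rp$ and $q=\lceil p/4\rceil$, so that $N\le2^{r+2}q$. We first choose replies for which (5) holds on a subspace $\mathcal W$ of codimension at most $2(q-1)$.

**Case I:** $n>N$. Use the separated replies and $\mathcal W=\mathbb R^N$. For $q$-flat $\omega$, Theorem 10(b) with $J=r+2$ gives $\|R(\omega)\|_*\ge\frac12N(s/3)^{r+4}\|\omega\|_\infty$, which implies (5).

**Case II:** $n\ge n_0$, where $n_0=\lceil24\cdot2^r/\eta_*^4\rceil$ and $\eta_*$ is from Theorem 11. Divide the requests into consecutive blocks of length $\lceil n/4\rceil$, the last possibly shorter. There are at most $2^{r+2}$ blocks.

At step $i$, the vectors orthogonal to $x_i$ and to the earlier $\xi_j$ of the current block form a subspace of dimension $k\ge n/2$. A uniformly random unit vector $\xi$ in this subspace satisfies
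$$\mathbb E(\xi^\top y)^4\le\frac3{k(k+2)}\le\frac{12}{n^2}$$
for every unit vector $y$. Sum this over the fewer than $2N$ vectors $v_j,\xi_j$ with $j<i$. Some choice $\xi_i$ then has all of these inner products bounded in modulus by $(24N/n^2)^{1/4}\le\eta_*$. Use this $\xi_i$ in (9). The vectors $\xi_i$ in each block are orthonormal, so $\|\sum_i\xi_i\xi_i^\top\|\le2^{r+2}$. Theorem 11 provides $\mathcal W$.

In both cases, take $b(c)$ and $\omega(c)$ from Lemma 13. We impose three groups of conditions on the unit vector $c\in V$.

1. We require $\omega\in\mathcal W$. This takes at most $2(q-1)$ equations.

2. Let $z_i=b_i\|d_i\|$, so that $c=\sum_iz_iv_i$. By (1), at most $q-1$ linear equations in $z$ ensure that
$$1=\|c\|^2\le\frac Nq\|z\|^2\le\frac Nq\|b\|_1\|\omega\|_\infty.$$

3. Let $\theta$ be the $q$-th largest of the numbers $|\omega_i|$, and put
$$\omega_i'=\operatorname{sign}(\omega_i)\max\{|\omega_i|-\theta,0\}.$$
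The vector $\omega'$ is an odd continuous function of $\omega$ and has at most $q-1$ nonzero entries. We impose the $q-1$ equations $\sum_{j=1}^Nj^{\,l}\omega_j'=0$ for $0\le l\le q-2$. Vandermonde matrices with distinct nodes are invertible, so these equations force $\omega'=0$. Hence $\omega$ is $q$-flat.

There are at most $4(q-1)\le p-1$ equations, each odd and continuous in $c$. They therefore have a common solution. At this solution, Lemma 13 and (5) give
$$E^2\ge K\epsilon N(s/10)^{r+4}\|b\|_1\|\omega\|_\infty\ge K\epsilon\,q\,(s/10)^{r+4}.$$
The result follows from $q\ge p/4$. ∎

## 5 Optimal accuracy and choice of $\Delta$

It remains to balance the three terms of $\psi_m$. We choose
$$\Delta_m=\min\left\{\Big(\frac{18\epsilon}{Km\,s^{\ell(m)}}\Big)^{1/2},\ \Big(\frac{12\epsilon}\nu\Big)^{1/3}\right\}.$$
Each doubling of $m$ thus permits a step that is longer by the factor $(2s)^{-1/2}$, until the usual scale for centred differences is reached.

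**Theorem 16 (Optimal accuracy under misalignment).** *Let $E_0=\nu^{1/3}\epsilon^{2/3}$.*

*(a) If $n>m\ge1$, then*
$$\max\Big\{E_0,\ \tfrac15\sqrt{K\epsilon(s/3)^{\ell(m)}}\Big\}\le E^*(n,1,m)\le12\Big(E_0+\sqrt{K\epsilon\,m\,s^{\ell(m)}}\Big).$$

*(b) If $r\ge2$ is an integer, $1\le p\le n$, and either $n>2^rp$ or $n\ge n_0(r,\Theta)$, then*
$$\tfrac12\sqrt{K\epsilon(s/10)^{r+4}}\le\frac{E^*(n,p,2^rp)}{\sqrt p}\le24\Big(E_0+\sqrt{K\epsilon(2s)^{r-2}}\Big).$$

*The upper bounds hold in every dimension $n\ge p$.*

*Proof.* Let $\Delta'$ and $\Delta''$ be the two numbers in the definition of $\Delta_m$. Since $1/\Delta_m\le1/\Delta'+1/\Delta''$, we have
$$\psi_m(\Delta_m)\le\Big(\tfrac12Kms^{\ell(m)}\Delta'+\frac{9\epsilon}{\Delta'}\Big)+\Big(\tfrac38\nu(\Delta'')^2+\frac{9\epsilon}{\Delta''}\Big)\le6\Big(\sqrt{K\epsilon\,m\,s^{\ell(m)}}+E_0\Big).$$
The upper bounds follow from Theorem 8, with $m=2^{r-2}$ in (b). The lower bounds are (8) and Theorems 14 and 15. ∎

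In particular, for $n>m$, the quantity $E^*(n,1,m)$ equals
$$\nu^{1/3}\epsilon^{2/3}+\sqrt{K\epsilon\,\Theta^{\ell(m)}}$$
up to factors that depend only on $m$.

**Example 17 (Recovering the accuracy of centred differences).** Suppose that $\chi=K(\nu^2\epsilon)^{-1/3}\ge1$. Let $m=2^r$, where $r$ is the least nonnegative integer with $(2s)^r\le1/\chi$. Then $E^*(n,1,m)\le24E_0$ and
$$m\le2\chi^{1/\log_2(1/(2s))}.$$
Conversely, suppose that $n>m$ and $E^*(n,1,m)\le CE_0$. Theorem 14 and $\ell(m)\le\log_2m$ give
$$m\ge\Big(\frac{\chi}{25C^2}\Big)^{1/\log_2(3/s)}.$$
For fixed $K$, $\nu$, and $\Theta$, the dimension-independent budget is therefore bounded above and below by small positive powers of $1/\epsilon$. It cannot be logarithmic, but it can be modest. If $K=\nu=1$, $\epsilon=10^{-15}$, and $\Theta=10^{-2}$, then the rule above gives $m=8$.

## 6 Conclusion

The term $\Theta\Delta$ in the error bounds of [3, 4] can be replaced by $\mathcal O(\Theta^r\Delta)$, for any fixed $r$, with a number of evaluations that is linear in $n$. This requires requests that react to the observed misalignment. For deterministic methods in high dimension, the number of evaluations per direction must grow like $2^r$. For one direction and $n>m$, the best exponent is exactly $\ell(m)$.

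Several questions remain. For $p=n$, the threshold $n_0$ in Theorem 15 depends on $\Theta$. That theorem therefore limits bounds that are uniform in the dimension, apart from the factor $\sqrt n$, but it does not settle the limit $\Theta\to0$ at fixed $n$. We have also not determined the exact exponent for $p>1$, where directions can share evaluations, or whether randomized requests help.
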